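\documentclass{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\EU}{\mathrm{EU}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\src}{src}
\DeclareMathOperator{\last}{last}
\DeclareMathOperator{\rk}{rk}

\title{Non-Cooperative Games with Uncertainty and Side-Information\\
\large Necessary and sufficient conditions\\ for the existence of the Extended Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Konczer proved that every finite game with a globally unknown parameter has an Extended Equilibrium. We allow an arbitrary parameter set, let each player observe an arbitrary function of the parameter, and determine exactly when existence is still guaranteed. The answer depends on the graph joining the types that can occur together. Exact equilibria are guaranteed, for games satisfying a closedness condition, if and only if this graph is locally finite. Approximate equilibria are guaranteed for all bounded utilities if and only if the graph contains no infinite fan. We also address a question of Hyafil and Boutilier about continuous type spaces: equilibrium can fail with two players, an interval of types and polynomial private values. Finally, payoff-irrelevant signals that exclude no parameter value restore approximate existence in every game, and exact existence in compact continuous games with open observation maps.
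\end{abstract}

\section{Introduction}

This paper characterizes the information structures on which an Extended Equilibrium is guaranteed to exist, first exactly and then up to an arbitrarily small error. It also shows how existence can be recovered on the other structures.

In an extended equilibrium, each player best responds to a subjective prior, and that prior maximizes her expected regret. The existence theorem of Konczer \cite[Theorem 4.1]{K} assumes that the parameter set is finite and that nobody has side-information about the parameter. The closest earlier result, by Hyafil and Boutilier \cite[Theorem 1]{HB}, gives minimax-regret equilibria when players have finitely many private types. They raise the problem of characterizing existence for continuous type spaces, and expect the conditions known for Bayesian games to carry over with suitable modifications \cite[Section 3.3]{HB}. Schlag and Zapechelnyuk \cite{SZ} prove a related existence theorem for extensive games, again with finitely many states.

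We remove both of Konczer's assumptions. Theorem~\ref{thm:main} contains the existence theorems of \cite{K} and \cite{HB}, and its conditions are necessary as well as sufficient. Its main part is the construction of approximate equilibria when the type graph has no infinite fan. A type may then face uncountably many opposing types. Her worst-case regret need not be continuous in the product topology, and exact equilibria need not exist.

The proof arranges the types along a normal spanning tree, using a theorem of Halin \cite{Ha}. It attaches ordinal ranks to boundary conditions on subtrees, and uses the argument of Dickson's lemma \cite{Di} to keep only finitely many branches at each vertex. A standard fixed-point argument solves the pruned game, and the ranks show that the original game can be solved as well. We use the axiom of choice throughout.

\section{An illustrating fictional story}

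The following story shows what side-information can do to the equilibrium problem.

\begin{example}[The patrol and the captain]
A captain must enter a harbour through the main channel or through one of two side channels. A patrol boat waits in one of the three and wants only to meet her. In still water, the captain prefers a side channel if the patrol is in the main one, and prefers the main channel otherwise. A cross-current makes both side channels more dangerous, and its direction decides which of them is safer.

The captain can measure the current. The patrol cannot, and has no basis for assigning probabilities to it. However, even a very narrow range of currents in which the captain takes a given channel matters fully to the patrol's worst-case regret. Is there a stable way for them to behave?
\end{example}

\section{Definitions and notation}

\subsection{Games with uncertainty and side-information}

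\begin{definition}[Information structure]
An information structure $\mathcal I$ consists of finitely many players $1,\dots,N$, a non-empty set $\Theta$ of states, and surjections $\tau_i:\Theta\to T_i$ onto pairwise disjoint sets of \emph{types}. In state $\theta$, player $i$ observes $\tau_i(\theta)$. Put $V=\bigcup_iT_i$ and $\underline\tau=(\tau_1,\dots,\tau_N)$. The \emph{cell} of $v\in T_i$ is $\Theta_v=\tau_i^{-1}(v)$.
\end{definition}

\begin{definition}[Game]
A game on $\mathcal I$ consists of finite non-empty action sets $\A_i$, with product $\underline\A$, and utilities $U_i:\underline\A\times\Theta\to[0,1]$. We call $U_i^\theta=U_i(\cdot\,;\theta)$ a \emph{table}. The game
\begin{itemize}
\item has \emph{private values} if $U_i^\theta$ depends only on $\tau_i(\theta)$;
\item is \emph{continuous} if $\Theta$ and the $T_i$ are compact metric spaces and all $\tau_i$ and $U_i$ are continuous;
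\item is \emph{closed} if $\{U_i^\theta:\underline\tau(\theta)=\underline v\}$ is closed for every $i$ and every type profile $\underline v$.
\end{itemize}
\end{definition}

Any bounded utilities can be rescaled to $[0,1]$. Finite games, games with private values and continuous games are all closed. The games of \cite{K} are those with finite $\Theta$ and constant $\tau_i$. The games of \cite{HB} are those with finite $\Theta$ and private values.

\begin{definition}[Type graph and infinite fan]
The \emph{type graph} $\Gamma$ has vertex set $V$, and two distinct types are adjacent if their cells intersect. It is \emph{locally finite} if every vertex has finitely many neighbours.

A \emph{ray} is a one-way infinite path. An \emph{infinite fan} consists of a ray, a vertex $h$ outside it (the \emph{hub}), and infinitely many paths from $h$ to the ray (the \emph{spokes}). Any two spokes share only $h$, and each meets the ray only in its last vertex. In graph theory such a ray is called dominated.
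\end{definition}

\subsubsection{Concrete example}

\begin{example}[The game $\mathcal{PC}$]
Let $\Theta=[-1,1]$ and $\A_1=\A_2=\{\mathrm M,\mathrm L,\mathrm R\}$. Player 1, the patrol, observes nothing. Player 2, the captain, observes $\theta$. Before rescaling, $U_1(a_1,a_2;\theta)=\mathbf 1[a_1=a_2]$ and
\[
U_2(a_1,a_2;\theta)=
\begin{cases}
0,&a_2=\mathrm M,\\
\mathbf 1[a_1=\mathrm M]-\frac25-2\theta^2-\theta^3,&a_2=\mathrm L,\\
\mathbf 1[a_1=\mathrm M]-\frac25-2\theta^2+\theta^3,&a_2=\mathrm R.
\end{cases}
\]
This game is continuous and has private values. Its type graph is an infinite star.
\end{example}

\subsection{Notation}

Let $\mathcal S=\prod_i\Delta(\A_i)$, and extend tables multilinearly to $\mathcal S$. A \emph{strategy profile} $\sigma$ assigns a mixed action $\sigma_v\in\Delta(\A_i)$ to each $v\in T_i$. We write $\sigma(\theta)=(\sigma_{\tau_1(\theta)},\dots,\sigma_{\tau_N(\theta)})$. A \emph{subjective prior} of $v$ is a finitely supported probability distribution $\pi_v$ on $\Theta_v$. No measurability is required of strategies.

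A \emph{scenario} is a pair $\omega=(u,x)$ of a table and a point of $\mathcal S$. Scenarios form a compact space under the metric
\[
d((u,x),(u',x'))=\|u-u'\|_\infty+\sum_j\|x_j-x'_j\|_1 .
\]
The corresponding Hausdorff distance is $d_H$. The \emph{view} of $v\in T_i$ is the set of scenarios she considers possible:
\[
W_v(\sigma)=\{(U_i^\theta,\sigma(\theta)):\theta\in\Theta_v\}.
\]

\subsection{Regret and Expected quantities}

\begin{definition}[Regret and gap]
For $y\in\Delta(\A_i)$, a scenario $(u,x)$ and a set $W$ of scenarios, put
\begin{align*}
r_i(y;u,x)&=\max_{a\in\A_i}u(a,x_{-i})-u(y,x_{-i}),\\
M_i(y,W)&=\sup_{\omega\in W}r_i(y;\omega),\qquad M_i(y,\emptyset)=0,\\
g_i(y,W)&=M_i(y,W)-\min_{y'\in\Delta(\A_i)}M_i(y',W).
\end{align*}
The \emph{gap} of $v\in T_i$ is $g_v(\sigma)=g_i(\sigma_v,W_v(\sigma))$. As in \cite{HB}, a profile whose gaps all vanish is a \emph{minimax-regret equilibrium}.
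\end{definition}

\begin{definition}[Expected utilities and regrets]
For $v\in T_i$ and $\theta\in\Theta_v$, put
\[
\EU_v(y;\theta|\sigma)=U_i^\theta(y,\sigma(\theta)_{-i}),\qquad
\ER_v(y;\theta|\sigma)=r_i(y;U_i^\theta,\sigma(\theta)).
\]
Writing a prior in place of $\theta$ means averaging over that prior.
\end{definition}

\begin{lemma}[Properties of the gap]\label{lem:gap}
The function $g_i(\cdot,W)$ is convex and has minimum $0$. For non-empty sets of scenarios,
\begin{align}
|g_i(y,W)-g_i(y',W')|&\le\|y-y'\|_1+4\,d_H(W,W'),\label{eq:lip}\\
g_i\Big(y,\bigcup_\lambda W_\lambda\Big)&\le\sup_\lambda g_i(y,W_\lambda).\label{eq:union}
\end{align}
\end{lemma}

\begin{proof}
The regret is affine in $y$, and $|r_i(y;\omega)-r_i(y';\omega')|\le\|y-y'\|_1+2d(\omega,\omega')$. This gives the first statement and \eqref{eq:lip}. If $\gamma$ is the right side of \eqref{eq:union}, then $M_i(y,W_\lambda)\le M_i(y',W_\lambda)+\gamma$ for all $\lambda$ and $y'$. Take the supremum over $\lambda$ and then the minimum over $y'$.
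\end{proof}

\subsection{Extended Equilibrium}

\begin{definition}[Extended Equilibrium]
Let $\eps\ge0$. A profile $\sigma$ with priors $(\pi_v)_{v\in V}$ is an \emph{$\eps$-extended equilibrium} if, for every $i$ and $v\in T_i$,
\begin{align}
\forall a\in\A_i,\quad &\EU_v(\sigma_v;\pi_v|\sigma)\ge\EU_v(a;\pi_v|\sigma)-\eps,\label{eq:E1}\\
\forall\theta\in\Theta_v,\quad &\ER_v(\sigma_v;\pi_v|\sigma)\ge\ER_v(\sigma_v;\theta|\sigma)-\eps.\label{eq:E2}
\end{align}
For $\eps=0$ it is an \emph{extended equilibrium}.
\end{definition}

For finite $\Theta$, constant $\tau_i$ and $\eps=0$, this is the definition in \cite{K}. The minimax theorem lets us pass between priors and gaps.

\begin{lemma}[Priors and gaps]\label{lem:prior}
Fix $\sigma$ and $v\in T_i$.
\begin{enumerate}
\item[(a)] If a prior satisfies \eqref{eq:E1} and \eqref{eq:E2}, then $g_v(\sigma)\le2\eps$.
\item[(b)] Suppose that $g_v(\sigma)<\eps$, or that $g_v(\sigma)=\eps=0$ and $W_v(\sigma)$ is compact. Then some prior supported on at most $|\A_i|$ states satisfies \eqref{eq:E1} and \eqref{eq:E2}.
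\end{enumerate}
\end{lemma}

\begin{proof}
Write $M(y)=M_i(y,W_v(\sigma))$ and $m=\min_yM(y)$. The sum $\EU_v+\ER_v$ does not depend on $y$. Thus \eqref{eq:E1} says that $\sigma_v$ minimizes $\ER_v(\cdot\,;\pi_v|\sigma)$ up to $\eps$.

(a) For every $y$,
\[
M(\sigma_v)\le\ER_v(\sigma_v;\pi_v|\sigma)+\eps\le\ER_v(y;\pi_v|\sigma)+2\eps\le M(y)+2\eps .
\]

(b) Let $Z\subset\mathbb R^{\A_i}$ be the bounded set of vectors $(\ER_v(a;\theta|\sigma))_a$ with $\theta\in\Theta_v$. The minimax theorem, applied to $\Delta(\A_i)$ and the closure of $\conv Z$, gives $m=\sup_{z\in\conv Z}\min_az_a$. The supremum is attained if $W_v(\sigma)$ is compact. Under either hypothesis, therefore, some $z\in\conv Z$ has $\min_az_a\ge m+g_v(\sigma)-\eps$.

This $z$ lies in a polytope spanned by finitely many points of $Z$. Move it in the direction $(1,\dots,1)$ as far as the polytope allows. It then lies in a face of dimension at most $|\A_i|-1$, so by Carath\'eodory's theorem it is a convex combination of at most $|\A_i|$ points of $Z$. The corresponding prior satisfies
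\[
M(\sigma_v)-\eps\le\min_a\ER_v(a;\pi_v|\sigma)\le\ER_v(\sigma_v;\pi_v|\sigma)\le M(\sigma_v),
\]
which gives both conditions.
\end{proof}

\subsubsection{Example without an extended equilibrium}\label{sec:PC}

\begin{example}[Non-existence in $\mathcal{PC}$]
Suppose that all gaps vanish, and let $q$ be the probability that the patrol plays $\mathrm M$. The captain knows the state, so each of her types plays a best response. In particular, type $\theta=1$ plays $\mathrm M$.

If $q>2/5$, then small positive types play $\mathrm R$ and small negative types play $\mathrm L$. The worst-case regret of a mixed action $y$ of the patrol is then at least $1-\min_ay_a$, while uniform mixing guarantees at most $2/3$. Hence the patrol mixes uniformly and $q=1/3$, a contradiction.

If $q\le2/5$, then all types $\theta\ne0$ play $\mathrm M$. By mixing equally between $\mathrm M$ and a best response to type $0$, the patrol keeps its regret at most $1/2$ in every state. Its actual regret at $\theta=1$ is $1-q\ge3/5$, again a contradiction.

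Thus $\mathcal{PC}$ has no minimax-regret equilibrium. By Lemma~\ref{lem:prior}(a) it has no extended equilibrium.
\end{example}

\section{Existence of the Extended Equilibrium}

\begin{theorem}[Characterization of existence]\label{thm:main}
Let $\mathcal I$ be any information structure, with type graph $\Gamma$.

\medskip\noindent\textbf{Exact existence.} The following are equivalent:
\begin{enumerate}
\item[(A1)] $\Gamma$ is locally finite;
\item[(A2)] every closed game on $\mathcal I$ has an extended equilibrium;
\item[(A3)] every game on $\mathcal I$ has a minimax-regret equilibrium;
\item[(A4)] every game on $\mathcal I$ with private values has a minimax-regret equilibrium.
\end{enumerate}
\textbf{Approximate existence.} The following are equivalent:
\begin{enumerate}
\item[(B1)] $\Gamma$ contains no infinite fan as a subgraph;
\item[(B2)] every game on $\mathcal I$ has an $\eps$-extended equilibrium for every $\eps>0$;
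\item[(B3)] every game on $\mathcal I$ with two actions per player has a $\frac1{400}$-extended equilibrium.
\end{enumerate}
In (A2) and (B2), each prior of player $i$ can be supported on at most $|\A_i|$ states. In (B2), the profile can be chosen to use only finitely many different mixed actions.
\end{theorem}

We first prove the two existence statements and then construct the two obstructions.

\subsection{The fixed-point step}

We use the Fan--Glicksberg theorem \cite{Fa,Gl}: a correspondence from a non-empty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and non-empty convex values.

\begin{lemma}[Locally finite restrictions]\label{lem:fix}
Let $\Theta'\subseteq\Theta$, and suppose that $\underline\tau(\Theta_v\cap\Theta')$ is finite for every $v$. For $v\in T_i$ put $W'_v(\sigma)=\{(U_i^\theta,\sigma(\theta)):\theta\in\Theta_v\cap\Theta'\}$. Then some profile satisfies $g_i(\sigma_v,W'_v(\sigma))=0$ for all $i$ and $v\in T_i$.
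\end{lemma}

\begin{proof}
The profiles form a product of simplices, which is convex and compact in the product topology. The set $W'_v(\sigma)$ depends on finitely many coordinates of $\sigma$. By \eqref{eq:lip}, the function $(y,\sigma)\mapsto g_i(y,W'_v(\sigma))$ is continuous. (It is identically zero if $\Theta_v\cap\Theta'$ is empty.) The correspondence
\[
\sigma\mapsto\prod_i\prod_{v\in T_i}\{y:g_i(y,W'_v(\sigma))=0\}
\]
therefore has a closed graph. Its values are non-empty and convex, so it has a fixed point.
\end{proof}

\subsection{Type graphs without an infinite fan}

\begin{theorem}[Uniformly small gaps]\label{thm:nofan}
If $\Gamma$ contains no infinite fan, then for every game and every $\gamma>0$ there is a profile with finitely many values whose gaps are all at most $\gamma$.
\end{theorem}

Put $\delta=\gamma/(4N+9)$ and $\eta=(4N+5)\delta$. Fix finite $\delta$-nets $X_i\subset\Delta(\A_i)$ in the norm $\|\cdot\|_1$, and a finite $\delta$-net $\mathcal U$ of tables in the norm $\|\cdot\|_\infty$. Round each $U_i^\theta$ to a table $\hat U_i^\theta\in\mathcal U$ within distance $\delta$. The set $\Omega=\mathcal U\times\prod_iX_i$ of rounded scenarios is finite. A \emph{grid assignment} on a set of types gives an element of $X_i$ to each type of player $i$ in that set.

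The types of any one state lie in a single component of $\Gamma$. We can therefore treat the components separately, with the same nets, and assume that $\Gamma$ is connected.

A rooted spanning tree is \emph{normal} if, for every edge of the graph, one endpoint is an ancestor of the other. Halin's theorem states that every connected graph without a subdivision of the countably infinite complete graph has a normal spanning tree \cite{Ha}; see also \cite[Theorem 2]{Pi}. Such a subdivision contains an infinite fan, so $\Gamma$ has a normal spanning tree. Fix one, with root $o$.

Write $w\succeq v$ if $w$ is $v$ or a descendant of $v$. Let $P_v$ be the finite set of proper ancestors of $v$, and let $B_v=P_v\cup\{v\}$. Thus $P_w=B_v$ for every child $w$ of $v$. An ancestor $h\in P_v$ is \emph{active at $v$} if it has a neighbour $w\succeq v$ in $\Gamma$.

\begin{lemma}[Ancestors become inactive]\label{lem:active}
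There is no infinite sequence $h=v_0,v_1,v_2,\dots$, each term a child of the previous one, such that $h$ is active at every $v_n$ with $n\ge1$.
\end{lemma}

\begin{proof}
Suppose there is one. For $w\succeq v_1$, let $m(w)$ be the largest $m$ with $w\succeq v_m$. The hypothesis gives infinitely many neighbours $w$ of $h$ with distinct values of $m(w)$. For each of them, follow the edge $hw$ and then the tree path from $w$ to $v_{m(w)}$. The function $m$ is constant on each of these tree paths, so they are disjoint. We obtain an infinite fan from $h$ to the ray $v_1v_2\dots$, a contradiction.
\end{proof}

The types of a state $\theta$ are pairwise adjacent, so they form a chain in the tree. Let $\ell(\theta)$ be the one farthest from the root. For a grid assignment $s$ defined at least on $B_{\ell(\theta)}$, the \emph{record} of $\theta$ is
\[
\rho(\theta,s)=\big\{\big(\tau_i(\theta),(\hat U_i^\theta,s(\theta))\big):1\le i\le N\big\}\subseteq B_{\ell(\theta)}\times\Omega .
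\]
It lists what $\theta$ contributes to the rounded view of each of its types. For $E\subseteq V\times\Omega$, write $E[v]=\{\omega:(v,\omega)\in E\}$.

\begin{definition}[Contracts and delegations]
A \emph{contract at $v$} is a pair $(s,F)$, where $s$ is a grid assignment on $P_v$, $F\subseteq P_v\times\Omega$, and $h$ is active at $v$ whenever $(h,\omega)\in F$.

Let $v\in T_i$. A \emph{delegation} of $(s,F)$ consists of a grid assignment $s'$ on $B_v$ extending $s$, and a contract $(s',F_w)$ at each child $w$ of $v$, such that the set
\begin{equation}\label{eq:E}
E=\bigcup_{\theta:\,\ell(\theta)=v}\rho(\theta,s')\ \cup\bigcup_{w\text{ child of }v}F_w
\end{equation}
satisfies
\begin{equation}\label{eq:del}
E\cap(P_v\times\Omega)=F,\qquad g_i(s'_v,E[v])\le\eta .
\end{equation}
\end{definition}

A contract says that the ancestors play $s$, and that the subtree at $v$ must contribute exactly $F$ to their views. The root has only one contract, the empty one.

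For each ordinal $\alpha$, define $C_v^\alpha$ recursively. It is the set of contracts at $v$ which, for every $\beta<\alpha$, have a delegation giving each child $w$ a contract in $C_w^\beta$. Thus $C_v^0$ contains all contracts at $v$, and the sets decrease with $\alpha$. Since the contracts at all vertices form a set, there is an ordinal $\kappa$ with
\begin{equation}\label{eq:stable}
C_v^{\kappa+1}=C_v^\kappa\qquad\text{for all }v .
\end{equation}

\begin{lemma}[Finitely many hardest children]\label{lem:hard}
Every $v$ has a finite set $K_v$ of children with the following property. To each child $w$ one can assign $k(w)\in K_v$, with $k(w)=w$ for $w\in K_v$, so that
\[
C^\alpha_{k(w)}\subseteq C^\alpha_w\qquad\text{for all }\alpha\le\kappa .
\]
\end{lemma}

\begin{proof}
The contracts at all children of $v$ belong to one finite set $Q$: the pairs of a grid assignment on $B_v$ and a subset of $B_v\times\Omega$. For $c\in Q$, let $\rk_w(c)$ be the least $\alpha\le\kappa$ with $c\notin C_w^\alpha$, or $\kappa+1$ if there is none. For $\alpha\le\kappa$ we have $c\in C_w^\alpha$ exactly when $\alpha<\rk_w(c)$.

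Order the vectors $\rk_w=(\rk_w(c))_{c\in Q}$ coordinatewise. Every infinite sequence of ordinals has a non-decreasing subsequence. Extracting once for each of the finitely many coordinates gives the same property for these vectors. Hence they admit neither an infinite antichain nor an infinite strictly decreasing sequence. So there are finitely many minimal vectors, and every vector lies above one of them.

Let $K_v$ contain one child for each minimal vector, and choose $k(w)\in K_v$ with $\rk_{k(w)}\le\rk_w$.
\end{proof}

\begin{lemma}[The root contract survives]\label{lem:root}
The empty contract belongs to $C_o^\kappa$.
\end{lemma}

\begin{proof}
\textbf{Pruning.}
Let $V'$ be the smallest set that contains $o$ and includes $K_v$ whenever it contains $v$. It is a finitely branching subtree. For each $v\in V'$, the tuple $(\underline\tau(\theta),\hat U_1^\theta,\dots,\hat U_N^\theta)$ takes finitely many values on the states with $\ell(\theta)=v$, because their types lie in $B_v$. Select one such state for each value. Let $\Theta'$ be the set of all selected states.

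We claim that $\Theta_h\cap\Theta'$ is finite for every type $h$. Otherwise $\ell$ takes infinitely many values on this set. These values lie in $V'$, and apart from $h$ itself they are descendants and neighbours of $h$. In particular $h\in V'$. Since $V'$ is finitely branching, we can start at $h$ and repeatedly pass to a child whose subtree contains infinitely many of these values. This contradicts Lemma~\ref{lem:active}.

\medskip\noindent\textbf{Solving the pruned game.}
Apply Lemma~\ref{lem:fix} to $\Theta'$, and round the resulting profile to a grid assignment $s$ on $V$. Rounding the profile and the tables moves each scenario by at most $(N+1)\delta$. By \eqref{eq:lip}, for all $v\in T_i$,
\begin{equation}\label{eq:rounded}
g_i\big(s_v,\{(\hat U_i^\theta,s(\theta)):\theta\in\Theta_v\cap\Theta'\}\big)\le\delta+4(N+1)\delta=\eta .
\end{equation}
For $v\in V'$ define
\[
E_v=(B_v\times\Omega)\cap\bigcup_{\theta\in\Theta':\ \ell(\theta)\succeq v}\rho(\theta,s),\qquad
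F_v=E_v\cap(P_v\times\Omega),\qquad c_v=(s|_{P_v},F_v).
\]
If $(h,\omega)\in F_v$ comes from a state $\theta$, then $h$ is adjacent to $\ell(\theta)\succeq v$. Hence $c_v$ is a contract at $v$. Every state with $\ell(\theta)=v$ has the same record as a selected one, so
\begin{equation}\label{eq:split}
E_v=\bigcup_{\theta\in\Theta:\ \ell(\theta)=v}\rho(\theta,s)\ \cup\bigcup_{w\in K_v}F_w .
\end{equation}
Also, every $\theta\in\Theta_v$ has $\ell(\theta)\succeq v$. Thus $E_v[v]$ is exactly the set of scenarios in \eqref{eq:rounded}.

\medskip\noindent\textbf{Returning to the whole tree.}
We prove by induction on $\alpha\le\kappa$ that $c_v\in C_v^\alpha$ for all $v\in V'$. Let $\beta<\alpha$. Take $s'=s|_{B_v}$, and give each child $w$ of $v$ in the whole tree the pair $c_{k(w)}=(s',F_{k(w)})$. By the induction hypothesis and Lemma~\ref{lem:hard},
\[
c_{k(w)}\in C^\beta_{k(w)}\subseteq C^\beta_w .
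\]
Since $k$ maps onto $K_v$, equation \eqref{eq:split} shows that the set \eqref{eq:E} equals $E_v$. The conditions \eqref{eq:del} hold by the definition of $F_v$ and by \eqref{eq:rounded}. This is the required delegation, and so $c_v\in C_v^\alpha$. Now take $v=o$ and $\alpha=\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nofan}]
By \eqref{eq:stable}, every contract in $C_v^\kappa$ has a delegation giving each child $w$ a contract in $C_w^\kappa$. Start with the root contract, and choose such delegations level by level. This defines a grid assignment $\sigma$ on $V$. At each $v$ it also defines a contract $(\sigma|_{P_v},F_v)$ and a set $E_v$ satisfying \eqref{eq:E} and \eqref{eq:del}. We claim that for $v\in T_i$,
\begin{equation}\label{eq:true}
E_v[v]=\{(\hat U_i^\theta,\sigma(\theta)):\theta\in\Theta_v\}.
\end{equation}

Let $\theta\in\Theta_v$ and $\omega=(\hat U_i^\theta,\sigma(\theta))$. Then $(v,\omega)\in E_{\ell(\theta)}$ and $\ell(\theta)\succeq v$. Whenever $(v,\omega)\in E_w$ for a proper descendant $w$ of $v$, the pair belongs to $F_w$, and hence to the set $E$ of the parent of $w$. After finitely many steps we get $(v,\omega)\in E_v$.

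Conversely, let $(v,\omega)\in E_v$, and suppose that it lies in no record $\rho(\theta,\sigma)$. By \eqref{eq:E} it belongs to $F_{v_1}\subseteq E_{v_1}$ for a child $v_1$ of $v$. For the same reason it belongs to $F_{v_2}$ for a child $v_2$ of $v_1$, and so on forever. By the definition of a contract, $v$ is active at every $v_n$. This contradicts Lemma~\ref{lem:active}, and proves \eqref{eq:true}.

The set in \eqref{eq:true} is within Hausdorff distance $\delta$ of $W_v(\sigma)$. By \eqref{eq:del} and \eqref{eq:lip}, $g_v(\sigma)\le\eta+4\delta=\gamma$.
\end{proof}

\subsection{The two obstructions}

Consider a type choosing between actions $0$ and $1$, and let $p$ be her probability of playing $1$. Her \emph{advantage} in a state is the expected utility of $1$ minus that of $0$. Let $D^+$ and $D^-$ be the suprema, over her cell, of the positive and negative parts of the advantage. Her worst-case regret is $\max\{(1-p)D^+,\,pD^-\}$. If $D^++D^->0$, its minimum over $p$ is $D^+D^-/(D^++D^-)$. A gap of at most $\gamma$ therefore implies
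\begin{equation}\label{eq:binary}
p\ge\frac{D^+}{D^++D^-}-\frac\gamma{D^+}\quad\text{if }D^+>0,\qquad
p\le\frac{D^+}{D^++D^-}+\frac\gamma{D^-}\quad\text{if }D^->0 .
\end{equation}
Below, $p_v$ denotes the probability with which type $v$ plays $1$.

\begin{lemma}[Infinite stars]\label{lem:star}
If $\Gamma$ is not locally finite, then some game on $\mathcal I$ with private values has no minimax-regret equilibrium.
\end{lemma}

\begin{proof}
Some $h\in T_i$ has distinct neighbours $w_1,w_2,\dots$ belonging to one player $j$. Let $\A_i=\{0,1,*\}$ and $\A_j=\{0,1\}$. The other players have one action and utility $0$. Put $t_k=\frac23+\frac1{4k}$, and define the utilities as follows.
\begin{itemize}
\item Type $h$ gets $2/3$ from action $1$, gets $a_j$ from action $0$, and gets $0$ from $*$.
\item Type $w_k$ gets $0$ if $a_i=*$. Otherwise she gets $a_i$ from action $1$ and $t_k$ from action $0$.
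\item The other types of $i$ get $\mathbf 1[a_i=*]$, and the other types of $j$ get $\mathbf 1[a_j=0]$.
\end{itemize}
Suppose that all gaps vanish. The other types of $i$ and $j$ then play $*$ and $0$, respectively. Type $h$ does not use $*$, since moving that probability to action $1$ would lower all her regrets by the same positive amount. So \eqref{eq:binary} applies to $h$ and to each $w_k$, with $\gamma=0$.

The advantage of $w_k$ is $p_h-t_k$ in the states shared with $h$, and $0$ in her other states. The advantages of $h$ are the numbers $2/3-p_w$, where $w\in T_j$ is a neighbour of $h$.

If $p_h\le2/3$, then all $p_{w_k}=0$, which forces $p_h=1$. If $p_h>2/3$, then $p_{w_k}=1$ for large $k$. In that case $h$ has $D^-=1/3$ and $D^+\le2/3$, which forces $p_h\le2/3$. Both cases are contradictory.
\end{proof}

\begin{lemma}[Infinite fans]\label{lem:fan}
If $\Gamma$ contains an infinite fan, then there is a game on $\mathcal I$ with two actions per player in which every profile has a gap greater than $1/200$.
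\end{lemma}

\begin{proof}
Starting at the hub, follow one spoke and then the ray. This gives a ray $h=v_0,v_1,v_2,\dots$. Infinitely many other spokes end on this ray. Keep infinitely many of them whose vertices $w_1,w_2,\dots$ next to $h$ all belong to one player.

Give each remaining vertex $v\ne h$ of the fan a source $\src(v)$ and a threshold $t_v$:
\begin{itemize}
\item $\src(v_1)=h$ and $t_{v_1}=5/6$;
\item $\src(v_n)=v_{n-1}$ and $t_{v_n}=1/3$ for $n\ge2$;
\item for an inner vertex $v$ of a kept spoke, $\src(v)$ is the next vertex on the spoke away from $h$, and $t_v=2/3$.
\end{itemize}
All action sets are $\{0,1\}$. For each such $v$, choose a state shared by $v$ and $\src(v)$. In that state, $v$ gets $t_v$ from action $0$, and from action $1$ she gets the action played by $\src(v)$.

For each $k$, also choose a state shared by $h$ and $w_k$. These states are distinct, because the $w_k$ are different types of one player. In the $k$th of them, $h$ gets $2/3$ from action $1$, and from action $0$ she gets the action played by $w_k$. All other utilities are $0$. These prescriptions do not conflict, since a player and a state determine a type.

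Suppose that all gaps are at most $1/200$. A type $v$ with a source has advantage $p_{\src(v)}-t_v$ in one state and $0$ in all others. By \eqref{eq:binary},
\begin{equation}\label{eq:gate}
p_{\src(v)}\ge t_v+0.1\ \Longrightarrow\ p_v\ge0.95,\qquad
p_{\src(v)}\le t_v-0.1\ \Longrightarrow\ p_v\le0.05 .
\end{equation}
The hub has advantage $2/3-p_{w_k}$ in her $k$th chosen state and $0$ elsewhere.

\medskip\noindent\textbf{Case 1: $p_{v_n}\le1/2$ for all $n\ge1$.}
Applying \eqref{eq:gate} along the spokes gives $p_{w_k}\le1/2$ for all $k$. The hub has $D^-=0$ and $D^+\ge1/6$, so $p_h\ge0.97$. Then \eqref{eq:gate} gives $p_{v_1}\ge0.95$, a contradiction.

\medskip\noindent\textbf{Case 2: $p_{v_n}>1/2$ for some $n\ge1$.}
By \eqref{eq:gate}, $p_{v_m}\ge0.95$ for all $m>n$. Some spoke ends at such a $v_m$, so $p_{w_k}\ge0.95$ for some $k$. The hub has $D^-\ge17/60$ and $D^+\le2/3$. Hence
\[
p_h\le\frac{40}{57}+\frac3{170}<0.72<\frac56-0.1 .
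\]
Now \eqref{eq:gate} gives $p_{v_m}\le0.05$ for all $m\ge1$, again a contradiction.
\end{proof}

The main theorem now follows by combining these results.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (A1). Lemma~\ref{lem:fix} with $\Theta'=\Theta$ gives (A3). If the game is closed, each view is a finite union of compact sets, one for each type profile in the cell. Lemma~\ref{lem:prior}(b) then gives (A2), with the stated support bound. Clearly (A3) implies (A4). So does (A2), by Lemma~\ref{lem:prior}(a), since games with private values are closed. Lemma~\ref{lem:star} shows that (A4) implies (A1).

Assume (B1). Theorem~\ref{thm:nofan} with $\gamma=\eps/2$ and Lemma~\ref{lem:prior}(b) give (B2), with both additional properties. Clearly (B2) implies (B3). Lemmas~\ref{lem:fan} and~\ref{lem:prior}(a) show that (B3) implies (B1).
\end{proof}

\begin{remark}[Structures covered]
Without side-information, $\Gamma$ has $N$ vertices, so (A1) holds for every $\Theta$. Condition (B1) holds if $\Gamma$ is a forest, whatever its degrees, and it holds for two players if one of them has finitely many types.

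It also holds whenever the players' partitions are ordered by refinement. Each component then contains just one type of the least informed player. Deleting these types and using induction on $N$ shows that $\Gamma$ has no ray. The game $\mathcal{PC}$ belongs to all three classes, so none of them guarantees exact existence.
\end{remark}

\begin{remark}[Continuity does not remove the second obstruction]
Take two players and types $h=v_0,v_1,\dots$, with the even ones belonging to player 1 and the odd ones to player 2. For $n,k\ge1$, take a state $\theta_n$ shared by $v_{n-1}$ and $v_n$, and a state $\chi_k$ shared by $h$ and $w_k=v_{2k+1}$. Use the utilities of Lemma~\ref{lem:fan}.

Add limit types $v_{\rm even}=\lim v_{2k}$ and $v_{\rm odd}=\lim v_{2k+1}$. Add one limit state to each of the sequences $(\theta_{2k})$, $(\theta_{2k+1})$ and $(\chi_k)$. The tables are constant along each sequence for $k\ge1$, so the game extends continuously. Finally, add an isolated state with types $v_{\rm even},v_{\rm odd}$, in which $U_1=0$ and $U_2=\mathbf 1[a_2=0]$.

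Type $v_{\rm odd}$ has $D^-=1$ and $D^+\le2/3$. A gap of at most $1/200$ therefore forces $p_{v_{\rm odd}}<1/2$. The hub's advantage in her one new state then lies in $(0,2/3]$, and both cases of the proof are unchanged. This is a continuous two-player game with no $\frac1{400}$-extended equilibrium.
\end{remark}

\section{Idle signals restore existence}

The players may also observe signals that neither affect utilities nor rule out any state. Such signals can change the type graph, and this is enough to recover equilibria.

\begin{definition}[Idle extension]
An \emph{extension} of a game has a state set $\tilde\Theta\subseteq\Theta\times Z_1\times\dots\times Z_N$, where the $Z_i$ are signal sets. In state $(\theta,z)$, player $i$ observes $(\tau_i(\theta),z_i)$ and has the table $U_i^\theta$. The extension is \emph{idle} if the projection to $\Theta$ is onto and maps the cell of every new type $(v,z_i)$ onto $\Theta_v$.
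\end{definition}

\begin{theorem}[Existence with idle signals]\label{thm:idle}
\leavevmode
\begin{enumerate}
\item[(a)] For every game and every $\eps>0$, some idle extension with finite signal sets has an $\eps$-extended equilibrium.
\item[(b)] Every continuous game whose maps $\tau_i$ are open has an idle extension, with compact state set $\tilde\Theta\subseteq\Theta\times\mathcal S$, that has an extended equilibrium.
\end{enumerate}
In both cases the signals are mixed actions, each player plays her signal, and each prior of player $i$ is supported on at most $|\A_i|$ states.
\end{theorem}

The openness in (b) holds, for example, when $\Theta=\Theta_0\times T_1\times\dots\times T_N$ and the $\tau_i$ are the projections.

\begin{proof}
\textbf{(a)} We use the unravelling construction of modal logic. Let $\Xi$ be the set of finite sequences
\[
\xi=(\theta_0,i_1,\theta_1,\dots,i_n,\theta_n),\qquad n\ge0,
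\]
in which $\tau_{i_k}(\theta_{k-1})=\tau_{i_k}(\theta_k)$ and consecutive players $i_k$ are different. Put $\last(\xi)=\theta_n$, and give $\xi$ the tables of $\last(\xi)$. The type of player $i$ at $\xi$ is $(\xi',i)$ if $\xi$ has the form $(\xi',i,\theta)$, and is $(\xi,i)$ otherwise. The cell of a type $(\xi,i)$ consists of $\xi$ and all its continuations $(\xi,i,\theta)$. Hence $\last$ maps it onto the original cell of $\tau_i(\last(\xi))$.

The bipartite graph joining each state of $\Xi$ to its types is a forest: the parent of $(\xi,i)$ is $\xi$, and the parent of $(\xi,i,\theta)$ is $(\xi,i)$. Suppose that a cycle of the new type graph entered and left some type through different states. The rest of the cycle would connect those states in the forest while avoiding that type, which is impossible. So all types on a cycle share one state, and every cycle has at most $N$ vertices. An infinite fan contains arbitrarily long cycles, so there is none.

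For any $\gamma>0$, Theorem~\ref{thm:nofan} gives a finitely valued profile $\sigma$ of the game on $\Xi$ with all gaps at most $\gamma$. Put
\[
\tilde\Theta_\gamma=\{(\last(\xi),\sigma(\xi)):\xi\in\Xi\}\subseteq\Theta\times\mathcal S,
\]
and let every player play her signal. This set projects onto $\Theta$. The cell of a new type $(v,y)$ is the union of the images of those cells of $\Xi$ whose types lie over $v$ and play $y$. Each image projects onto $\Theta_v$, so the extension is idle. The view of $(v,y)$ is the union of the corresponding views, so its gap is at most $\gamma$ by \eqref{eq:union}. Take $\gamma=\eps/2$ and apply Lemma~\ref{lem:prior}(b).

\medskip\noindent\textbf{(b)} The non-empty compact subsets of a compact metric space form a compact space in the Hausdorff metric. Along a subsequence, the closures of $\tilde\Theta_{1/n}$ therefore converge to a compact set $\tilde\Theta\subseteq\Theta\times\mathcal S$, which projects onto $\Theta$.

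Fix a player $i$ and a point $(\theta,x)\in\tilde\Theta$, and put $v=\tau_i(\theta)$. Choose $(\theta^n,x^n)\in\tilde\Theta_{1/n}$ converging to $(\theta,x)$. Let $L_n$ be the cell of player $i$ in $\tilde\Theta_{1/n}$ that contains $(\theta^n,x^n)$. Along a further subsequence, the closures of $L_n$ converge to a compact set $L\subseteq\tilde\Theta$. This set contains $(\theta,x)$. By continuity of $\tau_i$, it is contained in the cell of $(v,x_i)$.

Let $\theta'\in\Theta_v$. Since $\tau_i$ is open and $\tau_i(\theta^n)\to v$, the distance from $\theta'$ to $\Theta_{\tau_i(\theta^n)}$ tends to $0$. The set $L_n$ projects onto $\Theta_{\tau_i(\theta^n)}$, so by compactness $L$ has a point over $\theta'$. Hence the extension $\tilde\Theta$ is idle.

The map $f_i(\theta',x')=(U_i^{\theta'},x')$ is uniformly continuous, and $g_i(x_i^n,f_i(L_n))\le1/n$. By \eqref{eq:lip}, $g_i(x_i,f_i(L))=0$. Every point of the cell of $(v,x_i)$ lies in such a set $L$. By \eqref{eq:union}, this type has gap $0$ when all players play their signals. Her cell is compact, and so is her view. Lemma~\ref{lem:prior}(b) supplies the prior.
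\end{proof}

\begin{example}[An omen for the captain]
In $\mathcal{PC}$, let the captain also observe an omen $z\in\{\mathrm L,\mathrm R\}$, with all pairs $(\theta,z)$ possible. Let the patrol play $(\mathrm M,\mathrm L,\mathrm R)$ with probabilities $(\frac25,\frac3{10},\frac3{10})$. Let the captain play $\mathrm M$ if $\theta\ne0$. At $\theta=0$, where she is indifferent, let her play $z$ with probability $\frac{10}{11}$ and $\mathrm M$ otherwise.

The patrol's regret is $3/5$ in every state. Give it the prior with weight $\frac{11}{30}$ on each of $(0,\mathrm L)$ and $(0,\mathrm R)$, and weight $\frac4{15}$ on $(1,\mathrm L)$. Under this prior the captain uses each channel with probability $1/3$, so the patrol is indifferent. This is an exact extended equilibrium.
\end{example}

\section{Relation to other frameworks}

\paragraph{Games with strict type uncertainty:}
Allow infinite type sets and bounded utilities in the model of \cite{HB}. The equivalence of (A1) and (A4) then says that their theorem holds for all utilities exactly when each type considers only finitely many opposing type profiles possible. The game $\mathcal{PC}$ shows that compactness, continuity and a full product of type sets do not suffice. Condition (B1) guarantees approximate equilibria in their model. We do not claim that it is necessary there, since Lemma~\ref{lem:fan} uses utilities that vary within a cell.

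\paragraph{Bayesian games:}
With any common Borel prior, $\mathcal{PC}$ has a Bayesian equilibrium by the theorem of Milgrom and Weber \cite{MW}. Simon \cite{Si} and Hellman \cite{He} constructed Bayesian games without measurable exact and approximate equilibria, respectively, and Hellman and Levy \cite{HL} relate existence to the common-knowledge relation. Those obstructions concern measurability, whereas our examples exclude all profiles. They also persist with finitely additive priors on all subsets of a cell, because the proof of Lemma~\ref{lem:prior}(a) uses only linearity and monotonicity of averages. Conversely, we make no measurability claim for the profiles in Theorem~\ref{thm:main}.

\paragraph{Finitely additive and correlated equilibria:}
Khan, Pedersen and Stinchcombe \cite{KPS} obtain finitely additive Nash equilibria in all games with bounded payoffs. Their players maximize an expectation over action profiles. Here a supremum over infinitely many types is taken after averaging over their mixed actions, so there is no conflict with our examples. Idle signals are related to the ambiguous devices of Riedel and Sass \cite{RS}, and to the use of correlation to obtain existence in \cite{St}.

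\paragraph{Fixed points on infinite graphs:}
Rabern, Rabern and Macauley \cite{RRM} ask which dependency graphs can support Boolean equations without a solution. Theorem~\ref{thm:main} answers an analogous question for equilibrium, where no finite graph is an obstruction. Feeding an infinite disjunction of amplified values back to its source, as in Lemmas~\ref{lem:star} and~\ref{lem:fan}, is an idea found in Restall's paradox for \L ukasiewicz logic \cite{Re}. Using two-action players as gates is familiar from \cite{DGP}.

\section{Conclusion}

The existence theorem for the extended equilibrium does not need a finite parameter set or the absence of side-information. For closed games, the only obstruction to guaranteed exact existence is a type with infinitely many neighbours. For approximate existence, the only obstruction is an infinite fan. Every information structure therefore either admits arbitrarily accurate equilibria in all games, or carries a two-action game in which even accuracy $1/400$ is impossible. In both cases, finitely many idle signals suffice for any prescribed positive accuracy.

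\begin{thebibliography}{99}

\bibitem{DGP} C. Daskalakis, P. W. Goldberg and C. H. Papadimitriou. The complexity of computing a Nash equilibrium. \emph{SIAM J. Comput.} 39 (2009).

\bibitem{Di} L. E. Dickson. Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. \emph{Amer. J. Math.} 35 (1913).

\bibitem{Fa} K. Fan. Fixed-point and minimax theorems in locally convex topological linear spaces. \emph{Proc. Natl. Acad. Sci. USA} 38 (1952).

\bibitem{Gl} I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proc. Amer. Math. Soc.} 3 (1952).

\bibitem{Ha} R. Halin. Simplicial decompositions of infinite graphs. \emph{Ann. Discrete Math.} 3 (1978), 93--109.

\bibitem{He} Z. Hellman. A game with no Bayesian approximate equilibria. \emph{J. Econom. Theory} 153 (2014).

\bibitem{HL} Z. Hellman and Y. J. Levy. Bayesian games with a continuum of states. \emph{Theoretical Economics} 12 (2017).

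\bibitem{HB} N. Hyafil and C. Boutilier. Regret minimizing equilibria and mechanisms for games with strict type uncertainty. \emph{Proc. UAI} (2004). arXiv:1207.4147.

\bibitem{KPS} M. A. Khan, A. P. Pedersen and M. B. Stinchcombe. All games have equilibria. arXiv:2607.15452 (2026).

\bibitem{K} J. Konczer. Non-cooperative games with uncertainty. arXiv:2503.01889 (2025).

\bibitem{MW} P. R. Milgrom and R. J. Weber. Distributional strategies for games with incomplete information. \emph{Math. Oper. Res.} 10 (1985).

\bibitem{Pi} M. Pitz. A unified existence theorem for normal spanning trees. arXiv:2003.11575 (2020).

\bibitem{RRM} L. Rabern, B. Rabern and M. Macauley. Dangerous reference graphs and semantic paradoxes. \emph{J. Philos. Logic} 42 (2013).

\bibitem{Re} G. Restall. Arithmetic and truth in \L ukasiewicz's infinitely valued logic. \emph{Logique et Analyse} 139--140 (1992).

\bibitem{RS} F. Riedel and L. Sass. Ellsberg games. \emph{Theory and Decision} 76 (2014).

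\bibitem{SZ} K. H. Schlag and A. Zapechelnyuk. Compromise, don't optimize: generalizing perfect Bayesian equilibrium to allow for ambiguity. arXiv:2003.02539.

\bibitem{Si} R. S. Simon. Games of incomplete information, ergodic theory, and the measurability of equilibria. \emph{Israel J. Math.} 138 (2003).

\bibitem{St} M. B. Stinchcombe. Correlated equilibrium existence for infinite games with type-dependent strategies. \emph{J. Econom. Theory} 146 (2011).

\end{thebibliography}

\end{document}
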